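# Sharp Regret Bounds for Backward and Simultaneous Estimation of Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained dynamic treatment regime can be estimated by backward induction or by maximizing empirical welfare over all stages at once. Sakaguchi (2021) bounds the regret of both methods. We improve both bounds by factors exponential in the number of stages $T$, and we determine the statistical cost of optimizing one stage at a time. When propensity scores are at least $\kappa$, the factor $\kappa^{-T}$ for simultaneous estimation becomes $\kappa^{-T/2}\sqrt{\log(eT)}$, which is minimax optimal. For backward induction, a reweighting replaces $2^T\kappa^{-T}$ by $[\kappa(1-\kappa)]^{-T/2}$, up to a polynomial factor. No procedure that accesses the feasible rules through a subexponential number of single-stage optimizations can improve this exponential factor. For finite classes, we obtain the minimax regret of such procedures up to universal constants.

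## 1 Introduction

Job training, unemployment benefits and medical care are often delivered in stages, and each decision can use what has been learned about the recipient so far. A dynamic treatment regime (DTR) specifies these decisions. Policymakers usually restrict the rule at each stage to a simple class, and they wish to learn the best feasible DTR from an experiment.

Sakaguchi (2021) develops two dynamic empirical welfare maximization (DEWM) methods for this problem. The simultaneous method optimizes over all stages jointly. The backward method solves $T$ single-stage problems, but it needs the first-best rules to be feasible. His main theorem (Theorem 3.6) gives both methods a regret of order $n^{-1/2}$. Its bounds exceed his lower bound by a factor exponential in $T$. They therefore leave open how large an experiment must be, and whether the cheaper method needs more data.

This paper answers both questions. The table covers a final-stage outcome of unit range, with VC-dimension $v$ and overlap constant $\kappa$ at every stage. Entries multiply $\sqrt{v/n}$, universal constants are omitted, and $\tau=\min\{T,1/\kappa\}$.

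| Method | Sakaguchi (2021) | New upper bound | New lower bound |
|---|---|---|---|
| Simultaneous | $\sqrt T\,\kappa^{-T}$ | $\sqrt{T\log(eT)}\,\kappa^{-T/2}$ | matching |
| Backward | $2^T\kappa^{-T}$ | $\sqrt{\tau^3\log(e\tau)}\,[\kappa(1-\kappa)]^{-T/2}$ | $\sqrt\tau\,[\kappa(1-\kappa)]^{-T/2}$ |
| Stagewise, at most $2^v$ rules per stage | – | $\sqrt\tau\,[\kappa(1-\kappa)]^{-T/2}$ | matching |

The first lower bound applies to all estimators. The others apply to *stagewise procedures*, which may optimize arbitrary objectives over one stage at a time (Section 4).

In a balanced experiment ($\kappa=1/2$), the sample size needed for regret $\varepsilon$ is thus of order $vT\log(eT)\,2^T/\varepsilon^2$ with joint optimization and $v\,4^T/\varepsilon^2$ with stagewise optimization. We also show that stagewise procedures can have regret bounded away from zero at every sample size when the first-best rules are infeasible.

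### Related Literature

The closest work is Sakaguchi (2021), which extends Kitagawa and Tetenov (2018) to several stages. Zhao et al. (2015) study backward and simultaneous methods with surrogate losses. Sakaguchi (2024) obtains the $n^{-1/2}$ rate for a doubly robust backward method.

Square-root dependence on overlap is known in special cases. It follows asymptotically for one stage from Athey and Wager (2021). For finite classes and balanced designs, it follows from Bernstein's inequality (see Jia et al., 2023). Kearns, Mansour and Ng (1999) treat VC classes with additional factors, and we use their device of counting the behaviors of policies on trees of counterfactual trajectories. Our complexity measure has the entropy form that van der Vaart and Wellner (2009) found for intersections of VC classes. Eisenstat (2009) and Csikós, Mustafa and Kupavskii (2019) show that intersections can force a logarithmic factor.

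Backward induction under a chosen distribution of histories goes back to Bagnell et al. (2003), and our regret decomposition is a variant of the argument there and in Kakade and Langford (2002). Kallus (2021) reweights the population in single-stage policy learning. Krishnamurthy, Li and Sekhari (2025) and Li (2026) study error amplification when the learner can reset the environment. Lower bounds for optimization oracles appear in online learning (Hazan and Koren, 2016). To our knowledge, the rate $[\kappa(1-\kappa)]^{-T/2}$ and the separation of stagewise from joint optimization have not appeared before.

### Structure of the Paper

Section 2 sets out the model. Section 3 gives the estimators and the main theorem. Section 4 treats general stagewise procedures, and Section 5 concludes. Proofs are in the Appendix.

## 2 Setup

### 2.1 Dynamic Treatment Framework

At stage $t=1,\dots,T$ we observe covariates $X_t$, a treatment $D_t\in\{0,1\}$ and an outcome $Y_t$. Write $A_{t:s}=(A_t,\dots,A_s)$ for sequences of variables or rules. The history is $H_t=(D_{1:t-1},Y_{1:t-1},X_{1:t})$. Observed variables are generated from potential ones by $Y_t=Y_t(D_{1:t})$ and $X_t=X_t(D_{1:t-1})$.

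The data are $n$ i.i.d. trajectories $Z_1,\dots,Z_n$, and $E_n$ denotes the sample mean. The propensity scores $e_t(d,h)=P(D_t=d\mid H_t=h)$ are known.

**Assumption 2.1 (Sequential Independence).** For all $t$ and $d\in\{0,1\}^T$, the vector of the $Y_s(d_{1:s})$, $s\ge t$, and the $X_s(d_{1:s-1})$, $s>t$, is independent of $D_t$ given $H_t$.

**Assumption 2.2 (Bounded Outcomes).** $|Y_t|\le M_t/2$ for all $t$.

### 2.2 Dynamic Treatment Choice Problem

A DTR $g=(g_1,\dots,g_T)$ assigns treatment $g_t(H_t)$ at stage $t$. Its welfare $W(g)$ is the mean of $\sum_t\gamma_tY_t$ when treatments follow $g$, where $\gamma_t\in[0,1]$. Given a feasible class $\mathcal G$, the regret of an estimator is
$$R(\hat g)=\max_{g\in\mathcal G}W(g)-E[W(\hat g)].$$

**Assumption 2.3 (VC-class).** $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_T$, and $\mathcal G_t$ has VC-dimension at most $v_t$, a positive integer.

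**Assumption 2.4 (Overlap).** There is $\kappa_t\in(0,1/2]$ such that $e_t(g_t(h),h)\ge\kappa_t$ for all $g_t\in\mathcal G_t$ and all $h$.

These are the assumptions of Sakaguchi (2021). The restrictions $v_t\ge1$ and $\kappa_t\le1/2$ are automatic once $\mathcal G_t$ contains two rules. As usual, we take suprema to be measurable and maxima to be attained. The letters $c,C$ denote positive universal constants.

Define
$$m_t=\gamma_tM_t,\qquad \bar m_t=\sum_{s\ge t}m_s,\qquad K_t=\prod_{s\le t}\kappa_s,\qquad \beta_t=\prod_{s\le t}\frac1{1-\kappa_s},$$
$$V_{t:s}=\sum_{r=t}^sv_r,\qquad \mathcal V_{t:s}=\sum_{r=t}^sv_r\log\frac{eV_{t:s}}{v_r}.$$
Then $V_{t:s}\le\mathcal V_{t:s}\le V_{t:s}\log(e(s-t+1))$. Also define
$$u_t=\frac{1\{e_t(D_t,H_t)\ge\kappa_t\}}{e_t(D_t,H_t)},\qquad \rho_t=\prod_{s\le t}u_s,\qquad I_{t:s}(g)=\prod_{r=t}^s1\{D_r=g_r(H_r)\},$$
with empty products equal to one. For $g\in\mathcal G$, inverse propensity weighting gives $W(g)=\sum_sE[\rho_sI_{1:s}(g)\gamma_sY_s]$.

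We have $E[u_r^2\mid H_r]\le1/(\kappa_r(1-\kappa_r))$ and $E[u_r^2I_{r:r}(g)\mid H_r]\le1/\kappa_r$. Hence
$$E[\rho_s^2I_{t+1:s}(g)]\le\beta_t/K_s\qquad(0\le t\le s,\ g\in\mathcal G).\tag{1}$$

## 3 Dynamic Empirical Welfare Maximization

### 3.1 Reweighted Backward DEWM

Let
$$F_{nt}(g_{t:T})=\sum_{s=t}^TE_n[\rho_sI_{t:s}(g)\gamma_sY_s].$$
For $t=T,\dots,1$, the *reweighted backward DEWM* method chooses
$$\hat g^R_t\in\arg\max_{g_t\in\mathcal G_t}F_{nt}(g_t,\hat g^R_{t+1:T}).$$

The original backward method $\hat g^B$ uses $u_t\cdots u_s$ in place of $\rho_s$. Our additional factor $\rho_{t-1}$ gives equal weight to all past treatment sequences, including those that the experiment seldom assigns. The form of each optimization problem is unchanged. We use the same specification condition as Sakaguchi (2021).

**Assumption 3.1 (First-Best Treatment Rule).** There are $g_t^*\in\mathcal G_t$, $t=2,\dots,T$, with the following property. Almost surely, $g_t^*(H_t)$ maximizes over the stage-$t$ treatment the conditional mean of $\sum_{s\ge t}\gamma_sY_s$ given $H_t$, when later treatments follow $g^*_{t+1:T}$.

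### 3.2 Simultaneous DEWM

The stages with $nK_t\ge\mathcal V_{1:t}$ form an initial segment $\{1,\dots,T_n\}$. Let
$$\hat g^S\in\arg\max_{g\in\mathcal G}\sum_{t\le T_n}E_n[\rho_tI_{1:t}(g)\gamma_tY_t].$$
When $nK_T\ge\mathcal V_{1:T}$, this is the original simultaneous method. Otherwise it omits the outcomes for which the sample is too small.

### 3.3 Statistical Properties

The following theorem bounds the regret of the two methods.

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.4 hold, and let $n\ge1$.*

*(i) The simultaneous method satisfies*
$$R(\hat g^S)\le C\sum_{t=1}^Tm_t\min\left\{1,\sqrt{\frac{\mathcal V_{1:t}}{nK_t}}\right\}.$$

*(ii) If Assumption 3.1 also holds, then*
$$R(\hat g^R)\le C\sum_{s=1}^Tm_s(\xi_s+\xi_s^2),\qquad \xi_s=\sum_{t=1}^s\xi_{ts},\quad \xi_{ts}=\sqrt{\frac{\beta_t\,\mathcal V_{t:s}\log(e\beta_s/\beta_t)}{nK_s}}.$$

*Proof.* See Appendix A.

In part (i), the corresponding term of Sakaguchi's bound is $m_t\sqrt{V_{1:t}/n}/K_t$. Ours is at most $\sqrt{K_t\log(et)}\le1$ times this.

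In part (ii), his bound has $2^{\max\{t-2,0\}}\sqrt{V_{t:s}/n}/K_s$ in place of $\xi_{ts}$. Since $K_s\beta_t\le2^{-(s-t)}$, we have $\xi_{ts}\le C\sqrt{V_{t:s}/n}/K_s$, with no power of two. The term $\xi_s^2$ is dominated by $\xi_s$ whenever $\xi_s\le1$.

Call the problem *homogeneous* if $v_t=v$ and $\kappa_t=\kappa$ for all $t$, and $\gamma_t=0$ for $t<T$. In that case
$$\xi_T\le\sqrt{\frac v{n[\kappa(1-\kappa)]^T}}\ \sum_{k=1}^T(1-\kappa)^{(k-1)/2}\sqrt{k\log(ek)(1+2\kappa k)}.$$
Regret never exceeds $m_T$, so with $\tau=\min\{T,1/\kappa\}$,
$$R(\hat g^R)\le Cm_T\min\left\{1,\sqrt{\frac{v\,\tau^3\log(e\tau)}{n[\kappa(1-\kappa)]^T}}\right\}.\tag{2}$$

The next theorem shows that part (i) is sharp.

**Theorem 3.2.** *Fix $n,T,\gamma,M,\kappa$ and $v_1,\dots,v_T\ge2$. There is a class $\mathcal G$ satisfying Assumption 2.3 such that every estimator, possibly randomized or valued outside $\mathcal G$, has*
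$$R(\hat g)\ge c\max_t\ \bar m_t\min\left\{1,\sqrt{\frac{\mathcal V_{1:t}}{nK_t}}\right\}$$
*for some distribution satisfying Assumptions 2.1, 2.2 and 2.4. If $m_{t+1}\ge\frac34m_t$ for all $t$, this matches Theorem 3.1(i) up to a universal constant.*

*Proof.* See Appendix B.

With a common outcome range, the last condition covers final-stage welfare, equal weights and discount factors of at least $3/4$.

The reweighting in part (ii) is also needed. For any fixed $\kappa<1/2$, the following lower bound exceeds (2) by a factor exponential in $T$ once $n$ is large.

**Proposition 3.3.** *Let $T\ge2$ and $\gamma_t=0$ for $t<T$, and let each $\mathcal G_t$ consist of the two constant rules. For some distribution satisfying all the assumptions above, the original backward method with a fixed tie-breaking rule has*
$$R(\hat g^B)\ge c\,m_T\min\left\{1,\frac1{K_{T-1}\sqrt{n\kappa_T}}\right\}.$$

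*Proof.* See Appendix B.

## 4 Stagewise Procedures

Bound (2) exceeds the minimax regret by about $(1-\kappa)^{-T/2}$. We now show that this loss comes from optimizing one stage at a time.

A *stagewise procedure with $Q$ calls* is given the sample, the history spaces, the propensity scores and the constants in our assumptions. It learns about $\mathcal G$ only through at most $Q\ge1$ calls. In a call, it names a stage $t$ and any real-valued objective on rules. It receives a maximizer over $\mathcal G_t$, with ties broken by a fixed ordering of all rules.

Calls may be adaptive and randomized, other computation is unlimited, and the output may be any DTR. Examples are $\hat g^B$, $\hat g^R$, the doubly robust method of Sakaguchi (2024), and coordinate ascent on empirical welfare.

**Theorem 4.1.** *Suppose that $256\,T^2Q\le2^{v_t/2}$ for all $t$. Fix $n$ and a stagewise procedure $\hat g$ with $Q$ calls.*

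*(i) There are a class with $|\mathcal G_t|\le2^{v_t}$ and a distribution satisfying Assumptions 2.1–2.4 and 3.1 for which*
$$R(\hat g)\ge c\max_\ell\ \bar m_\ell\min\left\{1,\sqrt{\frac{\sum_{t\le\ell}v_t\beta_t}{nK_\ell}}\right\}.$$

*(ii) If $T\ge2$ and Assumption 3.1 is dropped, they can be chosen so that $R(\hat g)\ge\bar m_2/4$.*

*Proof.* See Appendix C.

For $Q=T$, the condition reads $v_t\ge16+6\log_2T$. In homogeneous problems, part (i) matches (2) up to the factor $\tau\sqrt{\log(e\tau)}$. This factor is bounded uniformly in $T$ for fixed $\kappa$, and uniformly in $\kappa$ for fixed $T$.

For finite classes, another stagewise procedure removes this factor. It runs an exponential-weights learner at each stage, in the manner of Even-Dar, Kakade and Mansour (2009).

**Theorem 4.2.** *Suppose that Assumptions 2.1–2.4 and 3.1 hold, $|\mathcal G_t|\le2^{v_t}$, and $\gamma_t=0$ for $t<T$. There is a stagewise procedure with $nT$ calls and output in $\mathcal G$ such that*
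$$R(\hat g)\le\frac32m_T\min\left\{1,\sqrt{\frac{\sum_tv_t\sqrt{\beta_t\beta_T}}{nK_T}}\right\}.$$

*Proof.* See Appendix D.

Both $\sum_{k=0}^{T-1}(1-\kappa)^k$ and $\sum_{k=0}^{T-1}(1-\kappa)^{k/2}$ are of order $\tau$. The two theorems therefore give the following.

**Corollary 4.3.** *Consider homogeneous problems satisfying Assumptions 2.1–2.4 and 3.1, with $|\mathcal G_t|\le2^v$. If $nT\le Q\le2^{v/2}/(256T^2)$, the minimax regret of stagewise procedures with $Q$ calls is, up to universal constants,*
$$m_T\min\left\{1,\sqrt{\frac{v\min\{T,1/\kappa\}}{n[\kappa(1-\kappa)]^T}}\right\}.$$

## 5 Conclusion

Up to polynomial factors in $T$, a sequential experiment has effective size $n\kappa^T$ under joint optimization and $n[\kappa(1-\kappa)]^T$ under stagewise optimization. Backward induction attains the latter once it is weighted by the propensity scores of earlier treatments.

Two questions remain. For infinite VC classes, our stagewise bounds differ by the factor $\tau\sqrt{\log(e\tau)}$. Also, Theorem 4.1 concerns procedures that treat the classes as black boxes, so it does not exclude better algorithms for a particular class such as linear rules.

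# Appendix

## A Proof of Theorem 3.1

For the first three lemmas, fix $t$ and discard later stages. Write $K,V,\mathcal V,\rho,I$ for $K_t,V_{1:t},\mathcal V_{1:t},\rho_t,I_{1:t}$.

Let $\omega$ be an individual's array of potential covariates and outcomes. Let $Z(d)$ be the trajectory under the treatment path $d\in\{0,1\}^t$, and let $d^g(\omega)$ be the path that $g$ assigns. Define the pseudometric
$$\delta(g,g')=P\big(d^g(\omega)\ne d^{g'}(\omega)\big).$$

If $\varphi\ge0$ vanishes on trajectories that follow no $g\in\mathcal G$, then
$$E[\rho\,\varphi(Z)]=\sum_{d\in\{0,1\}^t}E[\varphi(Z(d))].\tag{3}$$
To see this, split the left side according to $D_{1:t}=d$. Then integrate out $1\{D_s=d_s\}/e_s$ for $s=t,\dots,1$, using Assumptions 2.1 and 2.4.

Put $a_{g,g'}=\rho I(g)(1-I(g'))$. Then $0\le a_{g,g'}\le1/K$, and (3) gives $E[a_{g,g'}]=\delta(g,g')$.

**Lemma A.1.** *Let $\Pi(k)$ be the maximum, over $k$ arrays, of the number of vectors $(d^g(\omega_1),\dots,d^g(\omega_k))$ with $g\in\mathcal G$. Then $\Pi(k)\le(e^2k/\mathcal V)^{\mathcal V}$ for $k\ge\mathcal V$. For $\epsilon\in(0,1]$, the space $(\mathcal G,\delta)$ has an $\epsilon$-net of log-cardinality at most $2\mathcal V\log(3e^2/\epsilon)$.*

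*Proof.* Given the assignments before stage $s$, the $k$ stage-$s$ histories are fixed. Applying Sauer's lemma at each stage gives
$$\log\Pi(k)\le\sum_sv_s\log(ek/v_s)=\mathcal V+V\log(k/V)\le2\mathcal V+\mathcal V\log(k/\mathcal V).$$

Suppose that $L$ regimes are pairwise more than $\epsilon$ apart and that $y=\log L/\mathcal V\ge1$. By a union bound, $k=\lceil2\log L/\epsilon\rceil\le3\log L/\epsilon$ independent arrays distinguish all of them with positive probability. Thus $L\le\Pi(k)$, so
$$y\le\log(3e^2y/\epsilon)\le\log(3e^2/\epsilon)+y/2.$$
A maximal separated set is the required net. ∎

The next lemma controls nearby regimes without incurring a factor $\log(1/K)$.

**Lemma A.2.** *Let $1/\epsilon$ be a positive integer and $\mathcal A=\{(g,g')\in\mathcal G^2:\delta(g,g')\le\epsilon\}$. Then*
$$E\Big[\sup_{\mathcal A}E_na_{g,g'}\Big]\le\frac{5\mathcal V}{nK}+C\sqrt\epsilon.$$

*Proof.* Put $k=\lceil4\mathcal V\rceil\le5\mathcal V$ and $l=k/\epsilon$. Let $p$ be the probability that some pair in $\mathcal A$ assigns different paths on each of $k$ independent arrays.

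Draw $l$ independent arrays. Call a $k$-subset *good* if some pair in $\mathcal A$ differs on the whole subset and on at most $3k$ of the $l$ arrays. A pair selected using only the subset differs on at most $k$ other arrays in expectation. By Markov's inequality, each subset is therefore good with probability at least $p/2$. There are at most $\Pi(l)^2\,2^{3k}$ good subsets, while $\binom lk\ge\epsilon^{-k}$. Hence
$$p\le2\,\Pi(l)^2(8\epsilon)^k.$$

Apply (3) to each of $k$ independent trajectories. It shows that $E\sup_{\mathcal A}\prod_{i\le k}a_{g,g'}(Z_i)$ is the expected number of tuples $(d^1,\dots,d^k)$ for which some pair in $\mathcal A$ satisfies $d^i=d^g(\omega_i)\ne d^{g'}(\omega_i)$ for all $i$. This expectation is at most $\Pi(k)p$.

For any $a_1,\dots,a_n\in[0,1/K]$, summing over one index at a time gives
$$\Big(\sum_ia_i-k/K\Big)_+^k\le\sum_{i_1,\dots,i_k\text{ distinct}}a_{i_1}\cdots a_{i_k}.$$
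Therefore $E\sup_{\mathcal A}(E_na_{g,g'}-k/(nK))_+^k\le\Pi(k)p$. Jensen's inequality yields
$$E\sup_{\mathcal A}E_na_{g,g'}\le\frac k{nK}+8\epsilon\big(2\,\Pi(k)\Pi(l)^2\big)^{1/k}.$$
Finally, Lemma A.1 gives $\Pi(k)^{1/k}\le(5e^2)^{1/4}$ and $\Pi(l)^{2/k}\le(5e^2/\epsilon)^{1/2}$. ∎

**Lemma A.3.** *Let $f_g=\rho I(g)\cdot2Y_t/M_t$. If $x=\mathcal V/(nK)\le1$, then $E\sup_{g\in\mathcal G}|(E_n-E)f_g|\le C\sqrt x$.*

*Proof.* We have $|f_g-f_{g'}|\le a_{g,g'}+a_{g',g}\le1/K$. Hence $E(f_g-f_{g'})^2\le2\delta(g,g')/K$. Also $Ef_g^2\le1/K$.

Let $J=\lceil\log_2(1/x)\rceil$. For $0\le j\le J$, let $\pi_jg$ be a nearest point to $g$ in a $2^{-j}$-net from Lemma A.1, with a one-point net for $j=0$.

By Bernstein's inequality, any $N$ functions bounded by $1/K$ with second moments at most $\sigma^2$ satisfy
$$E\max|(E_n-E)f|\le C\Big(\sigma\sqrt{\frac{\log(2N)}n}+\frac{\log(2N)}{nK}\Big).$$
Apply this to $f_{\pi_0g}$ and to the increments $f_{\pi_jg}-f_{\pi_{j-1}g}$. At level $j\ge1$ we have $\log N\le C\mathcal Vj$ and $\sigma^2\le6\cdot2^{-j}/K$. Thus
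$$E\sup_g|(E_n-E)f_{\pi_Jg}|\le C\sum_{j=0}^J\Big(\sqrt{x\,2^{-j}(j+1)}+x(j+1)\Big)\le C\sqrt x.$$

With $\epsilon=2^{-J}\le x$, the remainder satisfies
$$|(E_n-E)(f_g-f_{\pi_Jg})|\le2\epsilon+2\sup_{\mathcal A}E_na_{g,g'}.$$
Lemma A.2 completes the proof. ∎

We now restore all $T$ stages. Let $F_t$ be the population version of $F_{nt}$, so that $F_1=W$ on $\mathcal G$.

**Lemma A.4.** *Under Assumptions 2.1–2.4 and 3.1, there is $g_1^*\in\mathcal G_1$ such that $g^*$ maximizes $W$ over $\mathcal G$. Moreover, every $g\in\mathcal G$ satisfies*
$$W(g^*)-W(g)\le\sum_{t=1}^T\big[F_t(g_t^*,g_{t+1:T})-F_t(g_{t:T})\big].$$

*Proof.* Set $U^g_{T+1}=0$ and $U_t^g=E[u_tI_{t:t}(g)(\gamma_tY_t+U^g_{t+1})\mid H_t]$. By Assumptions 2.1 and 2.4, $U_t^g$ is the conditional mean welfare from stage $t$ onward under $g$. Also $F_t(g_{t:T})=E[\rho_{t-1}U_t^g]$.

Let $L_t=U_t^{g^*}-U_t^g$. For $t\ge2$, Assumption 3.1 gives $L_t\ge E[u_tI_{t:t}(g)L_{t+1}\mid H_t]$, so $L_t\ge0$ almost surely by backward induction. In particular, $W(g_1,g^*_{2:T})\ge W(g)$. We may therefore take $g_1^*$ to be the first component of any maximizer of $W$.

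For $t<T$, nonnegativity of $L_{t+1}$ gives
$$F_t(g^*_{t:T})-F_t(g_t^*,g_{t+1:T})=E[\rho_tI_{t:t}(g^*)L_{t+1}]\le E[\rho_tL_{t+1}]=F_{t+1}(g^*_{t+1:T})-F_{t+1}(g_{t+1:T}).$$
Add $F_t(g_t^*,g_{t+1:T})-F_t(g_{t:T})$ to both sides and iterate from $t=1$. ∎

**Lemma A.5** (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). *Let $\mathcal F$ have an envelope $\bar f\le b$, and suppose that $\sup_{f\in\mathcal F}Ef^2\le\sigma^2\le E\bar f^2$. Suppose also that, for every finitely supported probability $\mu$ and $\epsilon\in(0,1]$, its $L_2(\mu)$ covering number at radius $\epsilon\|\bar f\|_{\mu,2}$ is at most $(A/\epsilon)^\nu$, where $A\ge e$ and $\nu\ge1$. Then, with $\lambda=\nu\log(A\|\bar f\|_{P,2}/\sigma)$,*
$$E\sup_{f\in\mathcal F}|(E_n-E)f|\le C\big(\sigma\sqrt{\lambda/n}+b\lambda/n\big).$$

**Proof of Theorem 3.1(i).** Each outcome after stage $T_n$ contributes at most $m_t$ to regret. The remaining contribution is at most twice the uniform estimation error of the maximized objective. Apply Lemma A.3 for each $t\le T_n$. ∎

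**Proof of Theorem 3.1(ii).** Lemma A.4 and the definition of $\hat g^R$ give
$$R(\hat g^R)\le2\sum_tE\sup_{g\in\mathcal G}|F_{nt}(g_{t:T})-F_t(g_{t:T})|.$$

Fix $t\le s$, and consider the functions $f_g=\rho_sI_{t:s}(g)\cdot2Y_s/M_s$. Take $\sigma^2=\beta_t/K_s$ and $\bar f=\max\{\rho_s,\sigma\}$. By (1), $Ef_g^2\le\sigma^2$ and $E\bar f^2\le2\beta_s/K_s$. Since $\beta_t\le2^t\le1/K_s$, we also have $\bar f\le1/K_s$.

Given $\mu$, let $\mu'$ be the probability proportional to $\bar f^2\mu$. Then
$$\|f_g-f_{g'}\|_{\mu,2}^2\le\|\bar f\|_{\mu,2}^2\sum_{r=t}^s\mu'\big(g_r(H_r)\ne g_r'(H_r)\big).$$
By Haussler (1995), $\mathcal G_r$ has an $\alpha$-net in $L_1(\mu')$ of size at most $e(v_r+1)(2e/\alpha)^{v_r}\le(30/\alpha)^{v_r}$. Choose $\alpha=\epsilon^2v_r/V_{t:s}$ at stage $r$. The product of these nets has size at most $(6/\epsilon)^{2\mathcal V_{t:s}}$.

Lemma A.5 applies with $\lambda\le C\mathcal V_{t:s}\log(e\beta_s/\beta_t)$, and gives $E\sup_g|(E_n-E)f_g|\le C(\xi_{ts}+\xi_{ts}^2)$. Multiply by $m_s$ and sum over $t\le s$. ∎

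## B Proofs of Theorem 3.2 and Proposition 3.3

All our lower bounds use distributions of the following form. Fix a stage $\ell$ and a function $r(x,d)\in[-1,1]$ of a covariate $x$ and a path $d\in\{0,1\}^\ell$.

- The covariate is constant over time: $X_s=X$.
- The treatments $D_s\sim\mathrm{Bernoulli}(\kappa_s)$ are independent of each other, of $X$ and of all potential outcomes.
- For $s<\ell$, $Y_s=0$. For $s\ge\ell$, $Y_s=M_sS(D_{1:\ell})/2$, where $S(d)\in\{-1,1\}$ has conditional mean $r(X,d)$.

Assumptions 2.1, 2.2 and 2.4 hold for every class. Any DTR $g$ assigns to $x$ a deterministic path $d^g(x)\in\{0,1\}^\ell$, and
$$W(g)=\tfrac12\bar m_\ell\,E[r(X,d^g(X))].\tag{4}$$

The following fact is due to Eisenstat (2009). We include a proof, which also uses lines.

**Lemma B.1.** *For every $k\ge1$ there is a family of subsets of a finite set, of VC-dimension at most 2, whose $k$-fold unions shatter at least $ck\log(ek)$ points.*

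*Proof.* Take a prime $q\in[4k,8k]$ and put $a=\lceil\log_2q\rceil+1\le q$. Consider the $q^2$ graphs of affine functions in $\{1,\dots,a\}\times\mathbb F_q$. Two such lines share at most one point, so they cannot shatter three points.

Draw $k$ lines independently and uniformly. A line that is not drawn can be covered only by $a$ different draws, which has probability at most $(k/q)^a\le1/(4q^2)$. So with probability at least $3/4$, the drawn lines are exactly the lines contained in their union.

Each set of lines arises from at most $k^k$ sequences of draws. There are therefore at least $\frac34q^{2k}/k^k\ge q^k$ distinct unions. The ground set has $N=aq\le16k\log_2q$ points. By Sauer's lemma, the VC-dimension $\nu$ of the unions satisfies $(eN/\nu)^\nu\ge2^{N/16}$. This forces $\nu\ge cN$. ∎

**Proof of Theorem 3.2.** Let $\ell$ attain the maximum in the statement.

*The class.* For $i\ge1$, let $k_i=\#\{s\le\ell:v_s\ge2i\}$. For each $k_i>0$, take the family $\mathcal L_i$ of Lemma B.1 with $k=k_i$, using disjoint ground sets. For $s\le\ell$, let $\mathcal G_s$ consist of the rules that equal zero exactly when $x\in\bigcup_{i\le v_s/2}A_i$, where $A_i\in\mathcal L_i$. Its VC-dimension is at most $v_s$. Later stages have a single rule.

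The sets $\{x:g_1(x)=\dots=g_\ell(x)=1\}$ shatter $N\ge c\sum_ik_i\log(ek_i)$ points. Arrange $v_1,\dots,v_\ell$ as $v_{(1)}\ge\dots\ge v_{(\ell)}$. Then
$$\sum_ik_i\log(ek_i)\ge\sum_j\lfloor v_{(j)}/2\rfloor\log(ej)\ge\frac16\sum_jv_{(j)}\log(2ej^2)\ge\frac16\mathcal V_{1:\ell}.$$
The last step is Gibbs' inequality, since $\sum_j1/(2j^2)\le1$. Thus $N\ge c\mathcal V_{1:\ell}$.

*The distributions.* Let $X$ be uniform on these $N$ points. For $\theta\in\{-1,1\}^N$, put
$$r(x,d)=\Delta\theta_x1\{d_1=\dots=d_\ell=1\},\qquad\Delta=\tfrac14\min\big\{1,\sqrt{N/(nK_\ell)}\big\}.$$
Read a DTR as guessing $\theta_x=1$ when it assigns the all-ones path to $x$. By shattering and (4), each wrong guess costs $\bar m_\ell\Delta/(2N)$.

Changing one sign changes the sample law by Kullback–Leibler divergence at most $4nK_\ell\Delta^2/N\le1/4$. By Pinsker's inequality, each guess is wrong with probability at least $1/4$ under uniform $\theta$. Hence some $\theta$ gives regret at least $\bar m_\ell\Delta/8$.

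*Matching the upper bound.* Suppose that $m_{t+1}\ge\frac34m_t$ for all $t$. Up to stage $T_n$, each term in Theorem 3.1(i) is at least $\frac34\sqrt2>1$ times its predecessor. These terms therefore sum to at most a constant times the last one. The later terms sum to $\bar m_{T_n+1}$. Both quantities are bounded by a constant times the stated maximum. ∎

**Remark B.2.** Intersections of $\ell$ halfspaces in $\mathbb R^p$, $p\ge4$, shatter at least $cp\ell\log(e\ell)$ points (Csikós, Mustafa and Kupavskii, 2019). So the same lower bound holds for linear rules in $p$ covariates, with $v_t=p+1$. These examples also show that the bound $\sum_sv_s$ on the VC-dimension of intersections, stated in Lemma A.1 of Sakaguchi (2021), fails for large $T$. We do not use it.

**Proof of Proposition 3.3.** Take $\ell=T$, a constant covariate, and
$$r(d)=1\{d_1=\dots=d_{T-1}=1\}\big(\tfrac12+\theta\Delta d_T\big),\qquad\Delta=\tfrac14\min\big\{1,1/(K_{T-1}\sqrt{n\kappa_T})\big\},$$
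where $\theta=\pm1$. The rules $g_t^*=1$ for $t<T$ and $g_T^*=1\{\theta=1\}$ are first-best. A wrong final rule costs at least $m_T\Delta/2$.

The rule $\hat g_T^B$ depends only on the pairs $(D_{iT},Y_{iT})$. Given $D_T$, the observed sign has mean $K_{T-1}(\frac12+\theta\Delta D_T)\in[0,3/8]$. Bounding Kullback–Leibler by chi-square divergence, the two laws of these $n$ pairs have divergence at most $5n\kappa_TK_{T-1}^2\Delta^2\le5/16$. By Pinsker's inequality, $\hat g_T^B$ is wrong with probability at least $1/4$ for one value of $\theta$. ∎

## C Proof of Theorem 4.1

We hide the optimal rule for each stage among random decoys. The sample then carries too little information about any single optimal rule for a call to find it. We use distributions of the form described in Appendix B.

**Proof of Theorem 4.1(i).** Let $\ell$ attain the maximum, and put
$$B=\sum_{t\le\ell}v_t\beta_t,\qquad p_t=v_t\beta_t/B,\qquad\Delta^2=\min\{1,B/(8nK_\ell)\}.$$

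*Step 1: a random problem.* Let $X=(J,U)$, where $P(J=j)=p_j$ and $U$ is independent and uniform on $N=16n^2$ points. For $x=(j,u)$, draw bits $b_s(x)$ independently over $s$ and $x$, with
$$P(b_s(x)=1)=\begin{cases}1-\kappa_s,&s<j,\\ 1/2,&s=j,\\ 1,&s>j.\end{cases}$$
Regard $b_s$ as a stage-$s$ rule. Let $\mathcal G_s$ consist of $b_s$ and $2^{v_s}-1$ independent copies of it, which we call decoys. Its VC-dimension is at most $v_s$. Define
$$r(x,d)=\begin{cases}0,&d_j=0,\\ -\Delta,&d_j=1\text{ and }d_s=0\text{ for some }j<s\le\ell,\\ \Delta(2b_j(x)-1)\prod_{s<j}1\{d_s=b_s(x)\},&d_j=\dots=d_\ell=1.\end{cases}$$
Let $r_0$ be the same function with its third line replaced by zero. It is the mean of $r$ over the bits, and $r_0\le0$.

The DTR $b$ is first-best at every stage and history:

- After stage $\ell$, treatment has no effect.
- At stages $j<s\le\ell$, treatment 1 is optimal because $r\ge-\Delta$.
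- At stage $j$, treatment 0 yields zero and treatment 1 yields the third line. So $b_j(x)$ is optimal.
- Before stage $j$, the value attainable from a prefix $d_{1:j-1}$ is $\Delta b_j(x)\prod_{s<j}1\{d_s=b_s(x)\}$. Following $b$ maximizes it.

Thus Assumption 3.1 holds. By (4), the loss $W(b)-W(g)$ lies in $[0,\bar m_\ell\Delta]$ for every DTR $g$, and $E[W(b)]=\bar m_\ell\Delta/4$. Probabilities and expectations now include the draw of the problem.

*Step 2: running the procedure on decoys.* Using the same data and random seed, run the procedure with every call answered from the decoys only. Call the output $\hat g^0$.

If $x$ is not in the sample, its bits are independent of $\hat g^0$, so the conditional mean of $r(x,d^{\hat g^0}(x))$ is at most zero. Sampled covariate values have population mass at most $n/N\le1/16$. Hence
$$E[W(b)-W(\hat g^0)]\ge\bar m_\ell\Delta\big(\tfrac14-\tfrac1{32}\big).\tag{5}$$

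Let $\mathcal E_t$ be the event that adding $b_t$ would change the answer to some stage-$t$ call in this run. It is empty for $t>\ell$. If no $\mathcal E_t$ occurs, the actual run coincides with this one and $\hat g=\hat g^0$.

*Step 3: a reference law.* Fix $t\le\ell$. The event $\mathcal E_t$ is determined by the data, the seed, the decoys and $b_t$. Let $P_0$ be the law of these objects when the data are instead generated from $r_0$, independently of the rest.

Consider a third run, in which stage $t$ uses all of $\mathcal G_t$ and the other stages use decoys only. On $\mathcal E_t$, some call in this run returns $b_t$, and $b_t$ differs from every stage-$t$ decoy. At most $Q$ of the $2^{v_t}$ listed rules can both be returned and differ from all the others. Under $P_0$ the listed rules are exchangeable, and the run depends on them only as a set. Therefore
$$P_0(\mathcal E_t)\le Q\,2^{-v_t}.\tag{6}$$

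*Step 4: change of measure.* Let $\mathcal D$ be the event that the $n$ sampled covariate values are distinct. Then $P(\mathcal D^c)\le n^2/(2N)=1/32$. Write $X_i=(J_i,U_i)$, $D_i$ and $S_i$ for the covariate, treatment path and observed sign of individual $i$. Put $\pi_s(1)=1-\kappa_s$ and $\pi_s(0)=\kappa_s$.

Condition on $b_t$, the covariates and the treatments. On $\mathcal D$, the signs $S_i$ are then independent, with means $r_0(X_i,D_i)+\zeta_i$, where
$$\zeta_i=\Delta\,(2b_t(X_i)-1)\,1\{J_i=t,\ D_{it}=\dots=D_{i\ell}=1\}\prod_{s<t}\pi_s(D_{is}).$$
Individuals with $J_i\ne t$ have $\zeta_i=0$ because the fair bit $b_{J_i}(X_i)$ has been averaged out.

Since $r_0=0$ wherever $\zeta_i\ne0$, the likelihood ratio with respect to $P_0$ equals $\Lambda=\prod_i(1+S_i\zeta_i)$ on $\mathcal D$. Now
$$E[\pi_s(D_s)^2]=\kappa_s(1-\kappa_s)^2+(1-\kappa_s)\kappa_s^2=\kappa_s(1-\kappa_s).$$
Under $P_0$, the factors of $\Lambda$ are i.i.d. given $b_t$. Using $\beta_t\le2\beta_{t-1}$, we obtain
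$$E_0[\Lambda^2]=\big(1+\Delta^2p_tK_\ell/\beta_{t-1}\big)^n\le\exp\big(2n\Delta^2K_\ell v_t/B\big)\le e^{v_t/4}\le2^{v_t/2}.$$
By the Cauchy–Schwarz inequality and (6),
$$P(\mathcal E_t\cap\mathcal D)\le\sqrt{E_0[\Lambda^2]\,P_0(\mathcal E_t)}\le\sqrt{Q\,2^{-v_t/2}}\le\frac1{16T}.$$

Thus $P(\hat g\ne\hat g^0)\le3/32$. Together with (5), this gives
$$E[W(b)-W(\hat g)]\ge\bar m_\ell\Delta\big(\tfrac14-\tfrac1{32}-\tfrac3{32}\big)=\bar m_\ell\Delta/8.$$
Some realization of the class and distribution has at least this regret. ∎

**Proof of Theorem 4.1(ii).** Take $\ell=2$ and $X$ uniform on $16n^2$ points. Let all $b_1(x)$ and $b_2(x)$ be independent fair bits, and let $b_s=1$ for $s>2$. Form the classes with decoys as before, and set
$$r(x,d)=(-1)^{d_1+d_2+b_1(x)+b_2(x)},\qquad r_0=0.$$
Then $b$ is optimal and $W(b)=\bar m_2/2$. Given either $b_1$ or $b_2$ alone, $r$ has mean zero, so $\Lambda=1$ in Step 4. Steps 2–4 with $\Delta=1$ now give average regret at least $\bar m_2(\frac12-\frac1{32}-\frac3{32})\ge\bar m_2/4$. ∎

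## D Proof of Theorem 4.2

Put $\alpha^2=\sum_tv_t\sqrt{\beta_t\beta_T}/(nK_T)$. If $\alpha>1$, any feasible output satisfies the bound. Otherwise set $\eta_t=\alpha K_T/\sqrt{\beta_t\beta_T}$.

*The procedure.* For $i=1,\dots,n$, draw $g_t^i$ independently across stages from the distribution
$$p_t^i(g_t)\propto\exp\Big(\eta_t\sum_{i'<i}x_{i't}(g_t)\Big)$$
on $\mathcal G_t$. Then use $Z_i$ to form
$$x_{it}(g_t)=-\big[\rho_T\,I_{t+1:T}(g^i)\,1\{D_t\ne g_t(H_t)\}\cdot2Y_T/M_T\big](Z_i).$$
Output $g^i$ for a uniformly chosen $i$. Each draw takes one call, because maximizing the log-weights plus independent standard Gumbel variables samples from $p_t^i$.

*Regret of each learner.* We have $\eta_t|x_{it}|\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. So in round $i$, the logarithm of the total weight increases by at most $\eta_tE_{p_t^i}x_{it}+\eta_t^2E_{p_t^i}x_{it}^2$. It starts at $\log|\mathcal G_t|\le v_t$. With $g^*$ as in Lemma A.4, this gives the standard inequality
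$$\sum_i\big(x_{it}(g_t^*)-E_{p_t^i}x_{it}\big)\le\frac{v_t}{\eta_t}+\eta_t\sum_iE_{p_t^i}x_{it}^2.\tag{7}$$

Given the earlier rounds, $Z_i$ and $g^i_{t+1:T}$, the rule $g_t^i$ has law $p_t^i$. Also, $Z_i$ is independent of $g^i$. The $i$-th summand on the left of (7), multiplied by $m_T/2$, therefore has expectation $E[F_t(g_t^*,g^i_{t+1:T})-F_t(g^i_{t:T})]$. Lemma A.4 yields
$$R(\hat g)\le\frac{m_T}2\Big(\sum_t\frac{v_t}{n\eta_t}+\sup_{g\in\mathcal G}\sum_t\eta_ta_t(g)\Big),\qquad a_t(g)=E\big[\rho_T^2I_{t+1:T}(g)1\{D_t\ne g_t(H_t)\}\big].$$
The first sum equals $\alpha$.

*Summing the variances.* The indicator in $a_t(g)$ says that $t$ is the last stage at which the trajectory departs from $g$. These events are disjoint across $t$, so (1) gives
$$A_t:=\sum_{s\le t}a_s(g)\le E[\rho_T^2I_{t+1:T}(g)]\le\beta_t/K_T.$$
Consequently, omitting any terms with $A_t=0$,
$$\sum_t\eta_ta_t(g)\le\alpha\sqrt{\frac{K_T}{\beta_T}}\sum_t\frac{A_t-A_{t-1}}{\sqrt{A_t}}\le2\alpha\sqrt{\frac{K_TA_T}{\beta_T}}\le2\alpha.$$
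Therefore $R(\hat g)\le\frac32m_T\alpha$. ∎
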